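# Logarithmic regret against the frustration benchmark in bandit correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandit correlation clustering, a learner repeatedly partitions a graph and observes random losses on its edges. Gullo, Mandaglio and Tagarelli (2023) showed that a ρ-approximation oracle suffices for logarithmic regret against ρ·OPT. However, every clustering pays a baseline b, the sum over the edges of the smaller mean weight, and ρ·OPT multiplies this unavoidable cost too. We prove logarithmic regret against the smaller benchmark b + ρ(OPT − b), with the same oracle, feedback and distributional assumptions. The new benchmark equals OPT whenever the mean signed graph is clusterable, so on such instances we obtain logarithmic *exact* regret in polynomial time. Our algorithm also retains the earlier guarantee, up to a constant factor and a term logarithmic in the gaps. We show that the earlier algorithm can have linear regret against the new benchmark, and that our coefficient of ln T is optimal within a factor O(ρ).

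**Keywords** Correlation clustering · Combinatorial multi-armed bandit · Regret analysis · Approximation oracle · Frustration

## 1 Introduction

In the minimization form of *correlation clustering* (MIN-CC), each edge of a graph has a positive-type weight, paid if its endpoints are separated, and a negative-type weight, paid if they are placed together. The goal is a partition of the vertices of least total cost (Bansal et al. 2004).

**Learning the weights while clustering.** Gullo et al. (2023) cast the version with unknown random weights as a combinatorial multi-armed bandit (CMAB). Their main theorem concerns the CC-CLCB algorithm, which passes lower confidence bounds on the weights to an approximation oracle. If the oracle has ratio ρ = 1/α, the expected loss over T rounds exceeds T·ρ·OPT by O(log T). When the oracle can fail, the benchmark is relaxed accordingly.

**The cost of a multiplicative benchmark.** Suppose there is a hidden clustering. Each edge has mean loss 0.4 when treated as in that clustering, and 0.6 otherwise. Every clustering then costs at most 1.5·OPT. For ρ ≥ 1.5, even a learner that always plays the worst clustering has no regret against ρ·OPT.

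With known weights there is a simple remedy: subtract from both weights of each edge the smaller of the two, and then call the oracle. If b is the total subtracted, the result costs at most

$$B=b+\rho(\mathrm{OPT}-b).$$

In the example, B = OPT.

With unknown weights this remedy conflicts with optimism. The amount to subtract depends on both weights of an edge, while a clustering reveals only one. Moreover, B is not monotone in the weights. Underestimating an unobserved weight can *raise* B, and the oracle may spend the resulting slack on mistakes elsewhere without ever revealing that weight.

**Contributions.** Let the graph have n vertices and m edges.

- We define the *frustration regret*, which measures loss in excess of B (Sect. 3).
- We give an algorithm, CC-ALCB, whose frustration regret is O(log T) for every approximation oracle (Theorem 1, Sect. 4.1). Asymptotically, this lowers the guaranteed cumulative loss by (ρ − 1)bT. The algorithm guesses the least explored arm of an optimal clustering and forces it into the oracle's answer.
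- We give a variant with gap-free regret $O(\rho m\sqrt{(n+\ln T)T}+m^2)$ (Theorem 2, Sect. 4.2).
- We prove that CC-CLCB can have linear frustration regret, even if its weights are normalized. We also prove a lower bound for all algorithms (Theorems 3 and 4, Sect. 4.3).

Section 2 reviews earlier work and Sect. 5 states what remains open. Complete proofs are in the Appendix.

## 2 Background and related work

### 2.1 Correlation clustering

MIN-CC is NP-hard. For general weights, the best known polynomial-time ratio is O(log n) (Charikar et al. 2005; Demaine et al. 2006). Subtracting the smaller weight of each edge is the standard way to obtain a signed graph. The optimum of that signed graph is its *frustration*, and the graph is *clusterable* if the frustration is zero (Davis 1967).

Kuroki et al. (2024) study correlation clustering with noisy queries to single pairs. They assume that the two weights of a pair sum to one, and bound the number of queries needed to reach cost 5·OPT + ε.

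### 2.2 Combinatorial multi-armed bandit

Logarithmic regret for optimistic semi-bandit algorithms is due to Chen et al. (2016), with sharper bounds by Kveton et al. (2015) and Wang and Chen (2017). The analysis of Gullo et al. (2023) follows the last of these. Later work treats Thompson sampling with approximation oracles (Perrault 2022) and reduces the number of oracle calls (Kim et al. 2025). Adversarial approximation regret is studied by Kakade et al. (2009), Hazan et al. (2018), and Quinn and Aggarwal (2026).

These works compare the learner with a multiple of the optimum. Explore-then-commit (see Nie et al. 2023) can target B, at regret of order $T^{2/3}$. We know of no earlier logarithmic or $\sqrt T$ bound against B with an approximation oracle.

The closest algorithm to ours is that of Xu and Li (2021). They make one constrained oracle call per base arm and estimate each arm in rounds dedicated to it. We borrow both devices. They use them within an elimination scheme, to save oracle calls under the usual benchmark. We use them to restore optimism for a non-monotone benchmark.

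## 3 Problem definition

We use the model of Gullo et al. (2023). Let G = (V, E) be a simple graph with n vertices and m ≥ 1 edges. Each edge e has two *base arms*: $e^{in}$, with mean loss $\mu_e^-$, and $e^{out}$, with mean loss $\mu_e^+$. For an arm q, let $\mu_q$ be its mean, e(q) its edge, and $\bar q$ the other arm of that edge.

A clustering C is identified with its m arms: $e^{in}$ for each intra-cluster edge and $e^{out}$ for each other edge. For a vector z indexed by arms, put $z(C)=\sum_{q\in C}z_q$. Every arm belongs to a *trivial* clustering, either the single cluster or the partition into singletons.

Outcome vectors lie in $[0,1]^{2m}$ and are i.i.d. across rounds. Within a round, the coordinates may be arbitrarily dependent. In round t the learner plays a clustering $C_t$ and observes the outcomes of its arms. The horizon T > 2m is given.

Fix a clustering $C^*$ minimizing μ(C), and let OPT = μ(C\*). We write $x_+=\max\{x,0\}$.

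**Definition 1 (Oracle; Gullo et al. 2023)** Let α, β ∈ (0, 1] and ρ = 1/α. An *(α, β)-approximation oracle* takes nonnegative weights w. With probability at least β, it returns a clustering C such that $w(C)\le\rho\min_{C'}w(C')$.

Oracle calls use independent randomness, and α and β are known.

**Definition 2 (Frustration regret)** Let $b_e=\min\{\mu_e^+,\mu_e^-\}$ and $b=\sum_e b_e$, and put

$$B=b+\rho(\mathrm{OPT}-b)=\rho\,\mathrm{OPT}-(\rho-1)b. \tag{1}$$

The *gap* of a clustering is $\Delta_C=(\mu(C)-B)_+$. The *frustration regret* is $R(T)=\mathbb E\sum_{t=1}^T\Delta_{C_t}$.

Because of the positive part, good rounds cannot offset bad ones. Let $\Delta_{\max}\le m$ be the largest gap, and let $\Delta_p$ be the smallest positive gap of a clustering containing p. Define $\Delta'_C$, $\Delta'_{\max}$ and $\Delta'_p$ in the same way, with ρ·OPT in place of B. Sums over p omit the arms whose gap is undefined.

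Let $\mathcal M=\max_C\mu(C)$. The regret of Gullo et al. is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\mu(C_t)-T\big[\beta\rho\,\mathrm{OPT}+(1-\beta)\mathcal M\big].$$

Their Theorem 1 states that CC-CLCB satisfies

$$\mathrm{Reg}(T)\le\sum_p\frac{48m\ln T}{\Delta'_p}+\frac23\pi^2m\Delta'_{\max}+4m. \tag{2}$$

If $\rho\,\mathrm{OPT}\ge\mathcal M$, then Reg(T) ≤ 0 for every algorithm, and (2) is vacuous. This happens in particular whenever ρb ≥ m. Otherwise,

$$\mathrm{Reg}(T)\le \mathbb E\sum_t\big(\mu(C_t)-\rho\,\mathrm{OPT}\big)\le R(T)-(\rho-1)bT. \tag{3}$$

So logarithmic frustration regret implies logarithmic regret in the earlier sense.

## 4 Algorithms for the frustration benchmark

Put L = 3 ln T. Both algorithms call the oracle through a routine $\mathbf O^*(A,w)$, where A is a set of allowed arms with weights $w\in[0,1]^A$. The routine gives weight ρm + 1 to the arms outside A, runs the oracle ⌈L/β⌉ times, and returns the lightest answer.

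The call *succeeds* if that answer is ρ-approximate, which has probability at least $1-e^{-L}$. If $C^*\subseteq A$, a successful call returns a clustering C of weight at most ρm. Hence

$$C\subseteq A\qquad\text{and}\qquad w(C)\le\rho\,w(C^*). \tag{4}$$

### 4.1 General MIN-CC oracles

**The CC-ALCB algorithm.** In each round, *Anchored LCB* (Algorithm 1) designates one arm of the played clustering as the *anchor*. It keeps two kinds of statistics for each arm q.

- $T_q$ is the number of observations of q, and $\hat\mu_q$ is their mean.
- $N_q$ is the number of rounds anchored at q, and $\bar\mu_{q,s}$ is the mean outcome of q in the first s of those rounds.

The first kind gives the usual lower confidence bounds. The second gives the amounts $c_e$ to subtract. Anchored samples of different arms come from different rounds, so they are independent even when the edge weights are not. Put

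$$\Gamma=2\rho L+(5+2\ln\rho)m .$$

**Algorithm 1** CC-ALCB

1. For each arm p, play a trivial clustering containing p once, with anchor p.
2. In each remaining round, set $\ell_q=\big(\hat\mu_q-\sqrt{L/(2T_q)}\big)_+$ for all q, and perform Steps 3 and 4.
3. For each arm p, build a candidate as follows.
   - Let $s=N_p$ and $A=\{q:N_q\ge s\}\setminus\{\bar p\}$. Let F be the set of edges with both arms in A.
   - For e ∈ F, let $a_e=\min\{\bar\mu_{e^{in},s},\bar\mu_{e^{out},s}\}$. Let $a=\sum_{e\in F}a_e$ and $k=2+\lfloor\sqrt{as/\Gamma}\rfloor$.
   - For e ∈ F, let $c_e=(1+1/k)a_e+2k(\ln\rho)/s$.
   - For q ∈ A, let $w_q=(\ell_q-c_{e(q)})_+$ if e(q) ∈ F, and $w_q=0$ otherwise.
   - Let $C^p=\mathbf O^*(A,w)$. If $p\notin C^p$, replace $C^p$ by a trivial clustering containing p.
   - Set the bonus $\varepsilon_p=3\sqrt{a\Gamma/s}+2\Gamma/s$.
4. Choose p minimizing $\ell(C^p)-\varepsilon_p$, and play $C^p$ with anchor p.

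A round uses 2m⌈L/β⌉ oracle calls and polynomial additional work.

**Regret analysis of CC-ALCB.** The next theorem is our main result.

**Theorem 1** *For all α, β ∈ (0, 1] and every (α, β)-approximation oracle, CC-ALCB satisfies*

$$R(T)\le\sum_p\left[\frac{192\,m\ln T+800\,b\Gamma}{\Delta_p}+14\Gamma\Big(1+\ln\frac m{\Delta_p}\Big)\right]+(2m+5)\Delta_{\max} \tag{5}$$

*and, independently of the gaps,*

$$R(T)=O\big(m\sqrt{T\ln T}+\sqrt{mb\Gamma T}+m\Gamma\ln T\big). \tag{6}$$

*If α < 1, the same run also satisfies*

$$\mathrm{Reg}(T)\le\sum_p\left[\frac{192\,m\ln T}{\Delta'_p}+\frac{14\Gamma}{1-\alpha}\Big(1+\ln\frac m{\Delta'_p}\Big)\right]+(2m+5)\Delta'_{\max}. \tag{7}$$

*Proof (sketch)* Let p be the arm of $C^*$ with the fewest anchored samples. Then all arms of $C^*$ are allowed in the call for p. On each edge, either the oracle is forced to agree with $C^*$, or both arms have at least $N_p$ samples with which to estimate $b_e$. This gives $\ell(C^p)-\varepsilon_p\le B$.

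The selected candidate therefore exceeds B by at most its confidence widths plus its own bonus. Playing it provides a new sample for both. The full proof is in Appendix A.1. □

The coefficient of ln T in (5) is

$$O\Big(\sum_p\Big[\frac{m+\rho b}{\Delta_p}+\rho\Big(1+\ln\frac m{\Delta_p}\Big)\Big]\Big).$$

It is always $O(\rho\sum_p m/\Delta_p)$. Whenever (2) is not vacuous we have ρb < m, so its first part is $O(\sum_p m/\Delta_p)$, the same form as in (2).

The stronger benchmark has a price: (5) contains a T-independent term of order $\sum_p mb(1+\ln\rho)/\Delta_p$. This term can dominate when b is large relative to ln T. By (7), it is not paid against the earlier benchmark.

**Corollary 1** *If the mean signed graph is clusterable, then (5) and (6) bound the exact regret $\mathbb E\sum_t(\mu(C_t)-\mathrm{OPT})$. This holds in particular with the polynomial-time O(log n)-approximation oracles of Sect. 2.1.*

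*Proof* Here OPT = b, so B = OPT. □

The algorithm does not need to know whether the instance is clusterable.

### 4.2 Dense graphs

When b is of order m, bound (6) is about $m^{3/2}\sqrt T$. On dense graphs this can be improved, because estimates need only be accurate on sums over clusterings.

Orient the edges arbitrarily. For $z\in\mathbb R^E$, let

$$\|z\|_G=\max\sum_{e=(u,v)}z_e\langle x_u,y_v\rangle,$$

where the maximum is over unit vectors $x_u,y_v$. This is the value of a semidefinite program. For z indexed by arms, let $\|z\|=\|z^{in}\|_G+2\|z^{out}\|_G$, with missing coordinates set to zero.

**The Cut-ALCB algorithm.** Algorithm 2 fits weights that are close to the estimates in this norm and have the largest possible baseline. The fitting rule is analogous to the Dantzig selector (Candès and Tao 2007). Clustering a surrogate graph that preserves cuts was used for privacy by Bun et al. (2021).

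Each arm p has a level $j_p$. Let $A_j=\{q:j_q\ge j\}$, and put

$$H=2n+L,\qquad r_j=5\sqrt{mH/2^j},\qquad h_j(\nu)=\sum_{e}\ \min_{q\in A_j,\ e(q)=e}\nu_q .$$

Level j is *usable* if every edge has an arm in $A_j$.

**Algorithm 2** Cut-ALCB

1. Anchor each arm q once, as in Algorithm 1. Set $j_q=0$, and let $\hat\mu^0_q$ be the outcome of q. Then repeat Steps 2–4 until the horizon.
2. For each usable level j, consider maximizing $h_j(\nu)$ over $\nu\in[0,1]^{A_j}$ subject to $\|\nu-\hat\mu^j\|\le r_j$. Compute a solution $\nu^j\in[0,1]^{A_j}$, allowing additive error $r_j$ in both the objective and the norm constraint. Let $w^j_q$ be $\nu^j_q$ minus the smallest entry of $\nu^j$ on e(q).
3. For each p whose level $j=j_p$ is usable, let $C^p=\mathbf O^*(A_j\setminus\{\bar p\},w^j)$. Keep this candidate if $p\in C^p\subseteq A_j$, and give it the index $\nu^j(C^p)-4\rho r_j$.
4. Select the candidate of least index, or any arm with its trivial clustering if none was kept. Play it for $2^{j_p+1}$ rounds with anchor p. Increase $j_p$ by one, and let $\hat\mu_p^{j_p}$ be the mean outcome of p in this block.

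**Theorem 2** *For every (α, β)-approximation oracle, Cut-ALCB uses polynomial time and polynomially many oracle calls, and satisfies*

$$R(T)=O\Big(\min\Big\{\rho^2\sum_p\frac{m(n+\ln T)}{\Delta_p},\ \ \rho m\sqrt{(n+\ln T)T}\Big\}+m^2\Big).$$

*Proof (sketch)* By Grothendieck's inequality, controlling the noise in $\|\cdot\|$ requires a union bound over only $4^n$ sign patterns. The true means are then feasible in Step 2, so the fitted baseline is at least $b-r_j$. The lowest-level arm of $C^*$ again has index at most B. The full proof is in Appendix A.2. □

### 4.3 Lower bounds

In round t, CC-CLCB calls the oracle on the weights $\ell_q=\big(\hat\mu_q-\sqrt{3\ln t/(2T_q)}\big)_+$. We take its initial estimates to be zero, so that they are valid lower bounds. Its *normalized* version first subtracts the smaller weight on each edge.

**Theorem 3** *For every α < 1 there are a clusterable instance with four edges and an (α, 1)-approximation oracle on which both versions of CC-CLCB have R(T) = Ω(T).*

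Thus Theorem 1 cannot be obtained by a sharper analysis of the earlier algorithm. The next result applies to all algorithms.

**Theorem 4** *Let G be complete, with n ≥ 4 even, and let α ∈ (0, 1].*

*(i) For each Δ ∈ (0, 1] there is a clusterable instance with smallest positive gap Δ on which every algorithm that has $R(T)\le T^{o(1)}$ on all instances satisfies*

$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{m^2}{64\Delta}\ge\frac1{128}\sum_p\frac m{\Delta_p}.$$

*(ii) For T ≥ m², every algorithm has $R(T)=\Omega(m\sqrt T)$ on some clusterable instance.*

Hence the coefficient of ln T in Theorem 1 is optimal in the worst case up to a factor O(ρ), which is a constant for fixed α. The proofs are in Appendices A.3 and A.4.

## 5 Conclusion

In bandit correlation clustering, the approximation ratio need only multiply the frustration of the mean signed graph. Logarithmic regret against this benchmark is attainable with any approximation oracle, and it is exact regret on clusterable instances.

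Two gaps remain. The coefficient of ln T is determined only within a factor O(ρ). The gap-free upper and lower bounds differ by a factor $O(\rho\sqrt{n+\ln T})$, and we do not know whether a polynomial-time algorithm can close that gap.

## Appendix

### A.1 Regret analysis of CC-ALCB (proof of Theorem 1)

For each edge e, fix an arm $q_e$ of mean $b_e$. In each round t > 2m, let $p^*$ be the arm of $C^*$ with the smallest count N, with ties broken in a fixed order.

**Lemma 1** *With probability at least 1 − 5/T, the following hold in all rounds t > 2m and for all integers 1 ≤ s ≤ T and 2 ≤ k ≤ T.*

- *(a) $0\le\mu_q-\ell_q\le\sqrt{2L/T_q}$ for every arm q.*
- *(b) $\sum_q\big(\mu_q-(1+\frac1k)\bar\mu_{q,s}-\frac{2k\ln\rho}s\big)_+\le\frac{2k}s\big(\frac{2m}\rho+L\big)$.*
- *(c) $\sum_e\big((1-\frac1k)\bar\mu_{q_e,s}-b_e\big)_+\le\frac ks(m+L)$.*
- *(d) The call to $\mathbf O^*$ for $p^*$ succeeds.*

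*Proof* Draw in advance an independent array $(Y_{q,i})$, where $Y_{q,i}$ has the marginal law of arm q. When q is the anchor for the i-th time, use $Y_{q,i}$ as its outcome, and draw the other outcomes from their conditional law given this value. The anchor is chosen before the outcomes are drawn, so this produces the correct process. Now $\bar\mu_{q,s}$ is defined for all s, and for fixed s these means are independent across arms.

Fix s and k, and put η = 1/k. For Y ∈ [0, 1] with mean μ and any real x, convexity gives $\mathbb E\exp(xY)\le\exp(\mu(e^x-1))$.

For (b), take x = −η and use $1-e^{-\eta}\ge\eta/(1+\eta)$. The variable $U_q=\mu_q-(1+\eta)\bar\mu_{q,s}$ then satisfies $\mathbb E\exp\big(\frac{s\eta}{1+\eta}U_q\big)\le1$. Jensen's inequality gives $\mathbb E\exp(s\eta U_q/2)\le1$. With $\lambda=2(\ln\rho)/(s\eta)$,

$$\mathbb E\exp\Big(\frac{s\eta}2(U_q-\lambda)_+\Big)\le1+\exp\Big(-\frac{s\eta\lambda}2\Big)=1+\frac1\rho .$$

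The product over the 2m arms is at most exp(2m/ρ). By Markov's inequality, (b) fails with probability at most $e^{-L}$.

For (c), take $x=\eta(1-\eta)\le\ln(1+\eta)$. The variable $Z_e=(1-\eta)\bar\mu_{q_e,s}-b_e$ then satisfies $\mathbb E\exp(s\eta Z_e)\le1$, so $\mathbb E\exp(s\eta(Z_e)_+)\le2$. The product over the edges is at most $2^m$, so (c) fails with probability at most $e^{-L}$.

The successive observations of a single arm are i.i.d. By Hoeffding's inequality and a union bound over arms and sample counts, (a) fails with probability at most $4mTe^{-L}\le2T^2e^{-L}$. Statement (d) fails with probability at most $Te^{-L}$. Summing over s and k as well, the total failure probability is at most $5T^2e^{-L}=5/T$. □

**Lemma 2 (Optimism)** *On the event of Lemma 1, $\ell(C^{p^*})-\varepsilon_{p^*}\le B$ in every round t > 2m.*

*Proof* Use the notation of Step 3 for $p=p^*$. Since a ≤ m ≤ Γ/5 and T ≥ 3, we have $2\le k\le2+\sqrt{T/5}\le T$.

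By the choice of $p^*$, we have $C^*\subseteq A$. So (4) applies, and the answer C contains $p^*$ and is not replaced. Let $x_e\ge b_e$ be the mean of the arm of $C^*$ on e. Then $B=\sum_e[b_e+\rho(x_e-b_e)]$.

An edge e ∉ F has exactly one allowed arm, so C and $C^*$ agree on it. By (a), its contribution to ℓ(C) is at most $x_e\le b_e+\rho(x_e-b_e)$.

On an edge e ∈ F, both arms satisfy $\ell_q\le c_e+w_q$. By (4) and (a), the edges of F together contribute at most

$$\sum_{e\in F}c_e+\rho\,w(C^*)\le\sum_{e\in F}\big[c_e+\rho(x_e-c_e)_+\big].$$

Each term satisfies

$$c_e+\rho(x_e-c_e)_+\le b_e+\rho(x_e-b_e)+(\rho-1)(b_e-c_e)_++(c_e-b_e)_+ .$$

Indeed, equality holds if $c_e\le b_e$, and otherwise $(x_e-c_e)_+\le x_e-b_e$. Therefore

$$\ell(C)-B\le(\rho-1)\sum_{e\in F}(b_e-c_e)_++\sum_{e\in F}(c_e-b_e)_+ . \tag{8}$$

The arm attaining $a_e$ has mean at least $b_e$. So by (b), the first term of (8) is at most $\frac ks\big(4m+2(\rho-1)L\big)$.

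For the second term, $a_e\le\bar\mu_{q_e,s}$ gives

$$c_e-b_e\le\Big[\Big(1-\frac1k\Big)\bar\mu_{q_e,s}-b_e\Big]+\frac{2a_e}k+\frac{2k\ln\rho}s .$$

So by (c), the second term is at most $2a/k+\frac ks(m+L+2m\ln\rho)$.

Adding the two bounds gives $\ell(C)-B\le2a/k+k\Gamma/s$. Since $\sqrt{as/\Gamma}\le k\le2+\sqrt{as/\Gamma}$, this is at most $\varepsilon_{p^*}$. □

For round t > 2m, let $p_t$ be the anchor. Let $s_t=N_{p_t}$ and $D_t=\sum_{q\in C_t}\sqrt{2L/T_q}$, with all counts taken before the round.

**Lemma 3** *On the event of Lemma 1, for every t > 2m,*

$$\mu(C_t)-B\le D_t+5\sqrt{b\Gamma/s_t}+7\Gamma/s_t . \tag{9}$$

*Proof* By (a), Step 4 and Lemma 2, $\mu(C_t)\le\ell(C_t)+D_t\le B+\varepsilon_{p_t}+D_t$.

Let a be the quantity computed for $p_t$. Statement (c) with k = 2 gives $a/2-b\le2(m+L)/s_t\le\Gamma/s_t$. Thus

$$\varepsilon_{p_t}\le3\sqrt{2b\Gamma/s_t}+(3\sqrt2+2)\Gamma/s_t ,$$

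which implies (9). □

The next lemma uses the reverse amortization of Wang and Chen (2017).

**Lemma 4** *Let $K_1\ge0$, $K_2>0$, $\delta_t\in[0,m]$ and $\gamma_q\in(0,\infty]$. Suppose that every round t > 2m with $\delta_t>0$ satisfies*

$$\max_{q\in C_t}\gamma_q\le\delta_t\le D_t+\sqrt{K_1/s_t}+K_2/s_t .$$

*Then*

$$\sum_{t>2m}\delta_t\le\sum_{q:\,\gamma_q\le m}\left[\frac{64mL+32K_1}{\gamma_q}+2K_2\Big(1+\ln\frac m{\gamma_q}\Big)\right].$$

*Proof* Consider only rounds with $\delta_t>0$. For a given anchor, the values $s_t$ are distinct positive integers. The same is true of the counts $T_q$ over the rounds containing a given arm q.

First take the rounds with $\delta_t\le2K_2/s_t$. Those anchored at q have $s_t\le2K_2/\gamma_q$, so they contribute at most

$$\int_0^{2K_2/\gamma_q}\min\{m,2K_2/x\}\,dx=2K_2\Big(1+\ln\frac m{\gamma_q}\Big).$$

In every other round, $\delta_t\le2D_t+2\sqrt{K_1/s_t}$. Hence $\delta_t\le4D_t+4\sqrt{K_1/s_t}-\delta_t$, and so

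$$\delta_t\le\sum_{q\in C_t}\Big(4\sqrt{\frac{2L}{T_q}}-\frac{\gamma_q}{2m}\Big)_++\Big(4\sqrt{\frac{K_1}{s_t}}-\frac{\gamma_{p_t}}2\Big)_+ .$$

For x ≥ 0 and y > 0, comparison with an integral gives $\sum_{i\ge1}(x/\sqrt i-y)_+\le x^2/y$. Summing over the rounds, arm q is therefore charged at most $64mL/\gamma_q+32K_1/\gamma_q$. □

*Proof of Theorem 1* The first 2m rounds and the failure event of Lemma 1 contribute at most $(2m+5)\Delta_{\max}$ to R(T).

For (5), combine (9) with Lemma 4. Take $\delta_t=\Delta_{C_t}$, $\gamma_q=\Delta_q$ (infinite if undefined), $K_1=25b\Gamma$ and $K_2=7\Gamma$.

For (6), sum the right side of (9) directly. The final counts satisfy $\sum_qT_q=mT$ and $\sum_qN_q=T$. By Cauchy–Schwarz, the sum is at most

$$4m\sqrt{LT}+15\sqrt{mb\Gamma T}+14m\Gamma(1+\ln T).$$

For (7), the AM–GM inequality gives

$$5\sqrt{b\Gamma/s}\le(\rho-1)b+\frac{25\Gamma}{4(\rho-1)s}.$$

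Together with (1) and (9), this yields

$$\mu(C_t)-\rho\,\mathrm{OPT}\le D_t+\frac{7\Gamma}{(1-\alpha)s_t}.$$

Apply Lemma 4 with the primed gaps, $K_1=0$ and $K_2=7\Gamma/(1-\alpha)$, and add $(2m+5)\Delta'_{\max}$ as before. This bounds $\mathbb E\sum_t\Delta'_{C_t}$ by the right side of (7). Finally, Reg(T) is either nonpositive or, by (3), at most $\mathbb E\sum_t\Delta'_{C_t}$. □

### A.2 Regret analysis of Cut-ALCB (proof of Theorem 2)

*The norm.* Given a clustering, assign orthonormal vectors to its clusters, and let $x_u=y_u$ be the vector of the cluster of u. This shows that the sum of $z\in\mathbb R^E$ over intra-cluster edges has absolute value at most $\|z\|_G$. The single cluster gives the same bound for the sum over all edges. The inter-cluster sum is then at most $2\|z\|_G$ in absolute value. Hence, for z indexed by arms,

$$|z(C)|\le\|z\|\quad\text{for every clustering }C. \tag{10}$$

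Grothendieck's inequality holds with a constant smaller than 2 (see Alon and Naor 2006). It states that

$$\|z\|_G\le2\max_{\sigma,\tau\in\{\pm1\}^V}\sum_{e=(u,v)}z_e\sigma_u\tau_v . \tag{11}$$

*Computation.* For Step 2, maximize the concave Lipschitz function

$$h_j(\nu)-(1+m/r_j)\big(\|\nu-\hat\mu^j\|-r_j\big)_+$$

over the cube, to additive accuracy $r_j$. The ellipsoid method does this in polynomial time. The maximum is at least the constrained optimum, which is nonnegative because $\hat\mu^j$ is feasible. Since $h_j\le m$, the output violates the norm constraint by at most $r_j$.

*Concentration.* Fix a level j, an arm type (in or out), and signs σ, τ. Consider the rounds used to form level-j estimates of arms of that type. If such a round has anchor q on edge (u, v) and outcome Y, give it the increment $2^{-j}\sigma_u\tau_v(Y-\mu_q)$.

Whether a round contributes is decided before it is played, so the running sum is a martingale. At most $m2^j$ rounds contribute, and each increment lies in an interval of length $2^{-j}$. By the maximal Azuma–Hoeffding inequality, the sum ever exceeds $\sqrt{mH/2^{j+1}}$ with probability at most $e^{-H}$.

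Take a union bound over at most $2\cdot4^n\cdot T$ choices and apply (11). With probability at least $1-2/T^2$, at every decision time and for every level j,

$$\big\|\hat\mu^j-\mu|_{A_j}\big\|\le6\sqrt{mH/2^{j+1}}\le r_j . \tag{12}$$

Let $p^*$ be a lowest-level arm of $C^*$, with ties broken in a fixed order. With probability at least $1-1/T^2$, its call succeeds at every decision time. Assume both events from now on. Their failure and Step 1 contribute O(m²) to R(T).

*Optimism.* By (12), $\mu|_{A_j}$ is feasible in Step 2 at every usable level. So $h_j(\nu^j)\ge h_j(\mu)-r_j\ge b-r_j$. By (10), we also have $|\nu^j(C)-\mu(C)|\le3r_j$ for every clustering $C\subseteq A_j$.

Let j be the level of $p^*$. Then $C^*\subseteq A_j\setminus\{\bar p^*\}$. So this level is usable, and by (4) the candidate is kept. Every clustering $C\subseteq A_j$ satisfies $\nu^j(C)=h_j(\nu^j)+w^j(C)$. Hence

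$$\nu^j(C^{p^*})\le\rho\,\nu^j(C^*)-(\rho-1)h_j(\nu^j)\le B+4\rho r_j .$$

The least index is therefore at most B. A candidate selected at level i has gap at most $4\rho r_i+3r_i\le\kappa2^{-i/2}$, where $\kappa=35\rho\sqrt{mH}$.

*Summation.* Each arm is selected at most once per level. For δ > 0, the blocks with anchor p and gap at least δ contribute at most

$$\sum_{i:\ 2^{i/2}\le\kappa/\delta}2^{i+1}\kappa2^{-i/2}\le\frac{7\kappa^2}\delta .$$

Taking $\delta=\Delta_p$ and summing over p gives the first bound. A common δ gives a total of at most $T\delta+14m\kappa^2/\delta$, and optimizing δ gives the second. □

### A.3 Proof of Theorem 3

Take a triangle with edges $e_1,e_2,e_3$ and a disjoint edge f. Let δ = min{ρ − 1, 1}/8. The outcomes are deterministic, and the pair $(\mu^+,\mu^-)$ equals

- (1, 0) on $e_1$ and $e_2$,
- (1/4, 1/4) on $e_3$,
- (δ, 0) on f.

Then OPT = b = B = 1/4.

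The oracle solves the triangle exactly. It cuts f whenever the result remains ρ-approximate. Otherwise it leaves f uncut, which is then optimal.

In the oracle's weights, keeping the triangle whole costs at most 1/4. Any split of the triangle cuts $e_1$ or $e_2$. So if the oracle splits it in round t, it cuts some $e_i$ with i ≤ 2 and $\ell_{e_i^{out}}\le1/4$. This requires $T_{e_i^{out}}\le\frac83\ln t$, and the split increases that count. Hence, for t ≥ 3, at most $2(\frac83\ln t+1)\le8\ln t$ splits precede round t.

Consequently, for t ≥ 3, the arm $e_3^{out}$ is either unobserved or has confidence radius at least $\sqrt{3/16}>1/4$. Its lower bound is zero in both cases. For t ≤ 2 all lower bounds are zero. Thus every edge always has an arm of weight zero, and normalization does not change the run.

Before round t, the arm $e_3^{in}$ has been observed at least t − 1 − 8 ln t times. Its lower bound is therefore at least 1/8 for all large t. In each such round without a split, the optimal weight is at least 1/8, while cutting f adds at most δ ≤ (ρ − 1)/8. So the oracle cuts f, and the gap is δ. This gives R(T) ≥ δ(T − O(log T)). □

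### A.4 Proof of Theorem 4

As in Kveton et al. (2015), we use perfectly correlated arms. Split V into two equal blocks. There are $M=n^2/4$ edges between them, and m/2 ≤ M ≤ m. Put γ = Δ/M ≤ 1/4.

Edges inside a block have deterministic weights $(\mu^+,\mu^-)=(1,0)$. On the cross edges, every in-arm has outcome 1/2, and all out-arms share one Bernoulli outcome. Its mean is 1/2 + γ in the first instance and 1/2 − γ in the second.

Both instances are clusterable. The single cluster is optimal in the first and the two-block partition in the second, and each has gap Δ in the other instance. Every other clustering cuts an edge inside a block, so its gap is at least 1 ≥ Δ.

Let $P_1,P_2$ be the laws of the history in the two instances, and $R_1,R_2$ the regrets. Let N count the rounds in which the single cluster is not played. Only these rounds distinguish the instances, and each reveals one Bernoulli sample. The divergence of one sample is $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. Since $R_1\ge\Delta\,\mathbb E_1N$, the chain rule gives

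$$\mathrm{KL}(P_1\|P_2)\le16\gamma^2\,\mathbb E_1N\le16\Delta R_1/M^2 .$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $P_1(\mathcal E)+P_2(\mathcal E^c)\ge\frac12\exp(-\mathrm{KL}(P_1\|P_2))$ for every event $\mathcal E$. Taking $\mathcal E=\{N\ge T/2\}$,

$$R_1+R_2\ge\frac{T\Delta}4\exp\Big(-\frac{16\Delta R_1}{M^2}\Big). \tag{13}$$

If $R_1+R_2\le T^{o(1)}$, taking logarithms gives $\liminf R_1/\ln T\ge M^2/(16\Delta)\ge m^2/(64\Delta)$. Also $\sum_pm/\Delta_p\le2m^2/\Delta$. This proves (i).

For (ii), take $\Delta=M/(4\sqrt T)\le1$. Either $R_1\ge M\sqrt T/4$, or (13) gives $R_1+R_2\ge M\sqrt T/48$. □
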